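# ALMOST SECOND ORDER ACCURACY AND UNIFORM NEWTON PATH-FOLLOWING FOR OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITH A REGULAR FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite difference approximations of a tracking-type control problem for the obstacle problem on a cube of dimension at most three are studied. The data are smooth. A strict local solution is considered whose inactive set is smooth and stays away from the boundary, with a negative load on the active set and a nondegenerate second variation. If the variational inequality is replaced by a smooth penalty with parameter $\gamma=h^{-2+\varepsilon}$, then the discrete optimal states and controls are shown to converge in $L^2$ with orders that tend to $2$ and $3/2$ as $\varepsilon\to0$. Started in a neighborhood of mesh-independent size, a path-following method attains this accuracy in $O(|\log h|)$ Newton steps. Without regularization the states can fail to converge faster than first order under the same assumptions. In particular, an error estimate proposed heuristically by Hintermüller and Kopacka does not hold.

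*2020 Mathematics Subject Classification.* 49M25, 49M15, 65N06, 65N15, 90C33.

*Key words and phrases.* Optimal control, obstacle problem, MPCC, error estimates, path-following, Newton's method, domain variations.

## 1. Introduction

The model case of a mathematical program with complementarity constraints (MPCC) in function space is

$$
\begin{aligned}
&\min\ J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{over } y\in H_0^1(\Omega),\ u,\xi\in L^2(\Omega),\\
&\ \text{s.t. }\ -\Delta y=f+u+\xi,\quad y\ge0,\quad \xi\ge0,\quad (y,\xi)=0 .
\end{aligned}\tag{$\mathcal P$}
$$

Hintermüller and Kopacka [8] solve it by regularizing with a parameter $\gamma$, applying a Newton method, and increasing $\gamma$ while the mesh size $h$ is reduced. Two ingredients of this strategy are left open there. The coupling of $\gamma$ and $h$ rests on the estimate

$$\|y_{\gamma,h}-\bar y\|\le C(\gamma^{-1/2}+h^2)\tag{1.1}$$

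for the optimal state $\bar y$, which is put forward as a heuristic [8, (6.2)]. Moreover, Newton's method is analyzed for fixed $\gamma$, assuming bounded inverses, and its radius of convergence is observed to shrink as $\gamma$ grows.

For the obstacle problem alone, regularized discretizations are second order accurate up to logarithms [7, 16]. For $(\mathcal P)$ the closest result is due to Meyer and Thoma [13], who combine error estimates for the state equation with quadratic growth. This argument takes a square root and yields essentially first order. We know of no a priori estimate of higher order. Smooth penalties for $(\mathcal P)$ are classical [1, 9]. The resulting paths and Newton methods for fixed parameters are studied in [10, 11], and regularization errors in [18]. Mesh-dependent iteration counts of active set methods are the subject of [17].

We address both questions on $\Omega=(0,1)^n$, $n\le3$, for smooth data and the standard difference scheme. We work near a strict local solution that satisfies the regularity and nondegeneracy conditions (H1) and (H2) of section 2. Instead of the relaxation in [8] we set $\xi=\beta(\gamma y)$, where $\beta$ is a fixed smooth function. The results are as follows.

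* If the mesh resolves the penalty layer, in the sense that $h\le\gamma^{-(1+\eta)/2}$ for a fixed $\eta>0$, then every nearby discrete stationary point has state error $O(\gamma^{-1}\log\gamma)$ (Theorem 4.1). This gives every order below $2$ for the state and every order below $3/2$ for the control.
* The nearby stationary point is unique, and Newton's method converges uniformly in $\gamma$ and $h$ in a scaled norm. From a good starting point at a fixed $\gamma_0$, one step per multiplication of $\gamma$ by a fixed factor suffices (Theorem 5.1).
* Without regularization, the state error is at least of order $h$ on suitable meshes if the free boundary has a flat piece parallel to the grid on which the adjoint flux does not vanish (Theorem 6.1). Hence (1.1) fails.

Thus solving the discrete MPCC exactly can cost almost a full order of accuracy. The reason is that the discrete adjoint state sees a free boundary which is tied to the grid. A smooth layer that is many cells wide restores translation invariance up to any power of $h$. We exploit this through an identity of Noether–Pohozaev type, followed by a duality argument in the manner of Aubin and Nitsche. The idea of spreading an interface over a growing number of cells to obtain correct adjoints was used for shocks by Giles and Ulbrich [5].

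The regularity of the free boundary is assumed and not proved. The uniformity of the grid is essential to our argument, and we report no numerical experiments.

Section 2 contains the assumptions and the discrete problems. The structure of discrete stationary points is described in section 3, and the error estimates are proved in section 4. Section 5 treats the algorithm and section 6 the unregularized scheme. Tools from discrete elliptic theory are collected in two appendices.

## 2. Problem formulation

Let $\Omega=(0,1)^n$, $n\le3$, $\nu>0$ and $f,y_d\in C^\infty(\bar\Omega)$. We fix a solution $(\bar y,\bar u,\bar\xi)$ of $(\mathcal P)$ that is strictly locally optimal with respect to controls in $L^2(\Omega)$, and assume:

**(H1)** The set $D=\{\bar y>0\}$ is nonempty, $\bar D\subset\Omega$, $D$ has a $C^\infty$ boundary $\Gamma$, and $f<0$ on $\bar\Omega\setminus D$.

Let $\rho$ be the signed distance to $\Gamma$, positive in $D$. Put $\delta=\max(\rho,0)$ and $\partial_\rho=\nabla\rho\cdot\nabla$. We fix a small $\theta_0>0$ such that $\{|\rho|\le2\theta_0\}$ lies in $\Omega$ and $\rho$ is smooth there.

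Local solutions are strongly stationary [15]. Thus $\bar p=\nu\bar u\in H_0^1(\Omega)$ vanishes where $\bar\xi>0$, is nonpositive on the biactive set, and solves the adjoint equation in $D$. On the biactive set we would have $\bar u=-f>0$, so this set is null. Hence $\bar p=0$ outside $D$, and

$$-\Delta\bar y=f+\bar p/\nu,\quad -\Delta\bar p=y_d-\bar y\ \text{ in }D,\qquad \bar y=\bar p=0,\ \ \nabla\bar y=0\ \text{ on }\Gamma .\tag{2.1}$$

It follows that $\bar y,\bar p\in C^\infty(\bar D)$ and $\partial_\rho^2\bar y=|f|$ on $\Gamma$. Therefore $\bar y$ is comparable to $\delta^2$, and $\partial_\rho\bar y$ is comparable to $\rho$ for $0\le\rho\le\theta_0$. On $Z=H^2(D)\cap H_0^1(D)$ we define

$$Q(z,\zeta)=\int_D(\nu\,\Delta z\,\Delta\zeta+z\zeta)-\int_\Gamma a\,\partial_\rho z\,\partial_\rho\zeta,\qquad a=\frac{\partial_\rho\bar p}{|f|}.$$

**(H2)** If $z\in Z$ and $Q(z,\zeta)=0$ for all $\zeta\in Z$, then $z=0$.

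Formally, $Q(z,z)$ is the second variation of the reduced objective in the direction $-\Delta z$. Condition (H2) holds, for instance, if $\partial_\rho\bar p\le0$ on $\Gamma$.

Let $\Delta_h$ be the $(2n+1)$-point Laplacian on the uniform grid of mesh size $h$, with zero boundary values. For grid functions, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the discrete $L^2$ product and norm. Continuous functions are restricted to the grid. We fix $\beta\in C^\infty(\mathbb R)$ with

$$\beta=0\text{ on }[1,\infty),\qquad \beta'<0\text{ on }(-\infty,1),\qquad \beta(s)\to\infty\text{ as }s\to-\infty .$$

The regularized problem is

$$\min J(y,u)\quad\text{s.t.}\quad -\Delta_hy=f+u+\xi,\quad \xi=\beta(\gamma y).\tag{$\mathcal P_{\gamma,h}$}$$

Its stationary points are given by $u=p/\nu$ and

$$-\Delta_hy=f+p/\nu+\beta(\gamma y),\qquad Lp:=-\Delta_hp+Vp=y_d-y,\qquad V=-\gamma\beta'(\gamma y)\ge0.\tag{2.2}$$

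We write $w=\gamma^{-1/2}$ for the width of the penalty layer. For a fixed $\eta\in(0,1)$, the pair $(\gamma,h)$ is called *admissible* if $h\le w^{1+\eta}$.

The unregularized problem $(\mathcal P_h)$ has the nodewise constraints $y\ge0$, $\xi\ge0$, $y\xi=0$ in place of $\xi=\beta(\gamma y)$. A feasible point is *C-stationary* if $p=\nu u$ and $\lambda=-\Delta_hp+y-y_d$ satisfy $\lambda y=0$, $p\xi=0$ and $\lambda p\le0$ at all nodes. Then $Lp=y_d-y$ for some $V$ with values in $[0,\infty]$, where $V=0$ on $\{y>0\}$ and $V=\infty$ on $\{\xi>0\}$. At nodes with $V=\infty$ the equation means $p=0$. For $(\mathcal P_h)$ we set $w=h$.

The notation $A\lesssim B$ means $A\le CB$. Constants may depend on the data, $\bar u$, $\beta$ and $\eta$, but not on $\gamma$ or $h$.

**Lemma 2.1.** *Let $h,w\to0$, and let the piecewise constant extensions of the controls converge weakly in $L^2(\Omega)$ to $u$. Then, for either scheme, the discrete states converge uniformly to the state belonging to $u$.*

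*Proof.* For $(\mathcal P_{\gamma,h})$ monotonicity gives $(-\Delta_hy,\xi-\beta(0))\le0$. For $(\mathcal P_h)$ we have $(-\Delta_hy,\xi)\le0$. Hence $\|\xi\|$ and $\|\Delta_hy\|$ are bounded, and the sine interpolants of the states are bounded in $H^2(\Omega)$. Along a subsequence they converge uniformly, and the multipliers converge weakly to a nonnegative limit. The limit state is nonnegative because $\|\xi\|$ is bounded and $\beta(-\infty)=\infty$. Since $(y,\xi)\lesssim w^2\|\xi\|$, the limit satisfies the complementarity system, which has only one solution. □

Let $\varepsilon_0>0$ be small. By Lemma 2.1 and weak lower semicontinuity, discrete minimizers over $\{\|u-\bar u\|\le\varepsilon_0\}$ converge weakly to $\bar u$, and their objective values converge. Hence they converge strongly, and they are local solutions for small $w$. In the same way, discrete global solutions converge to $\bar u$ if $\bar u$ is the only global solution of $(\mathcal P)$.

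## 3. Stationary points

In this section $(y,p)$ is a discrete stationary point for which $w+\|u-\bar u\|$ is small, and $o(1)$ refers to this quantity tending to zero. We set

$$e=y-\bar y,\qquad d=p-\bar p,\qquad t=w+\|e\|_\infty,\qquad \omega=\delta+t\exp\big(c_*\min(\rho,0)/t\big)+t^2,$$

with a small constant $c_*>0$. Lemma 2.1 gives $t=o(1)$. For each fixed $C$ we have

$$\int_{\{\rho\le Ct\}}\omega\lesssim t^2,\tag{3.1}$$

and the same holds for grid sums.

**Lemma 3.1.** *Assume (H1). Let $(y,p)$ be stationary for $(\mathcal P_{\gamma,h})$ with $h\le w$, or C-stationary for $(\mathcal P_h)$. Then there are constants $K\ge1$ and $c>0$ such that:*

(i) *$y\ge-Cw^2$, $\ |\Delta_hy|\lesssim1$, $\ |e|\lesssim t(\delta+t)$, $\ |d|\lesssim t$ and $|p|\lesssim\omega$.*

(ii) *On $\{\rho\ge Kt\}$ we have $y\ge c\rho^2$ and $y>w^2$, hence $\xi=V=0$.*

(iii) *On $\{\rho\le-Kt\}$ we have $\gamma y\le1-c$ and $V\ge c\gamma$ for $(\mathcal P_{\gamma,h})$, and $V=\infty$ for $(\mathcal P_h)$.*

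*Proof.* *Step 1.* The states are uniformly bounded, so $-\Delta_h|p|\le C$ and $\|p\|_\infty\lesssim1$. Evaluating the state equation at a negative minimum of $y$ gives $y\ge-Cw^2$. In both schemes $\xi$ and $\Delta_hy$ are therefore bounded.

Given $\varepsilon>0$, choose a smooth $\phi$ with $|\bar p|+\varepsilon\le\phi\le|\bar p|+2\varepsilon$. Then $-\Delta_h(|p|-\phi)^+\le C_\varepsilon\mathbf 1_{\{|d|>\varepsilon\}}$, and (A.1) yields $|p|\le\phi+o(1)$. Thus $|d|\lesssim\varepsilon+o(1)$ on $\{\rho<\varepsilon\}$. On $\{\rho\ge\varepsilon\}$ we eventually have $V=0$ and $-\Delta_hd=-e+O(h^2)$. The maximum principle shows that $\|d\|_\infty=o(1)$. In particular, $f+u\le-c_0<0$ on $\{\rho\le0\}$.

*Step 2.* Let $\theta\le\theta_0$ be small; it is fixed in Step 4. Put

$$s=w+\theta\|d\|_\infty+\|e\|_\infty/\theta .$$

For fixed $\theta$ we have $s/\theta=o(1)$. The constants in Steps 2 and 3 do not depend on $\theta$. At nodes with $y>w^2$ we have $\xi=0$, and so

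$$-\Delta_he\le\begin{cases}-c_0&\text{if }\rho\le-h,\\ C&\text{if }|\rho|<h,\\ Cs/\theta&\text{if }\rho\ge h.\end{cases}\tag{3.2}$$

Let $B\in C^{1,1}$ equal $w^2$ to the left of $-2h-C_3s$, and let

$$B''=c_0/4\ \text{ on }(-2h-C_3s,-2h),\qquad B''=-C_1\ \text{ on }(-2h,2h),\qquad B''=-C_2s/\theta\ \text{ on }(2h,\theta+h).$$

Choose $C_1,C_2$ large, and then $C_3$ so large that $B'\ge s$ on $(-2h,\theta+h)$. Note that $0\le B'\lesssim s$. For small $\theta$, (A.2) shows that $-\Delta_hB(\rho)$ strictly exceeds the right side of (3.2) on $\{\rho\le\theta\}$. Moreover, $B(\rho)\ge s\theta\ge\|e\|_\infty$ at the adjacent nodes with $\rho>\theta$. Since $e>B(\rho)$ implies $y>w^2$, the maximum principle gives $e\le B(\rho)$ on $\{\rho\le\theta\}$.

On the other hand, $e\ge-Cw^2$ on $\{\rho\le h\}$ and $-\Delta_he\ge-Cs/\theta$ on $\{\rho>h\}$. Hence $e\ge-CB(\rho)$ on $\{\rho\le\theta\}$. Together with $\|e\|_\infty\le s\theta$ this proves

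$$|e|\lesssim s(\delta+s).\tag{3.3}$$

*Step 3.* By (3.3), assertion (ii) holds on $\{\rho\ge K's\}$ for large $K'$, and $y\lesssim s^2$ on $\{\rho\le0\}$.

We obtain (iii) from the usual quadratic barrier for the obstacle problem [3]. Let $\rho(x_0)\le-K's$, and choose $s_1\in[0,1)$ with $\beta(s_1)\le c_0/2$. Then

$$s_1w^2+\frac{c_0}{4n}|x-x_0|^2$$

is a nonnegative supersolution of the state equation in $B_{K's/2}(x_0)$. For large $K'$ it dominates $y$ on the boundary of this ball. Hence $\gamma y(x_0)\in[-C,s_1]$ and $V(x_0)\ge c\gamma$. For $(\mathcal P_h)$ the same barrier with $s_1=0$ gives $y(x_0)=0$. After enlarging $K'$, the state also vanishes at the neighbors of $x_0$, so $\xi(x_0)=-(f+u)(x_0)>0$.

Lemma A.1(i) now gives $|p|\lesssim\delta+s$, and thus $|d|\lesssim s$ on $\{\rho\le K's\}$. At the remaining nodes $-\Delta_hd=-e+O(h^2)$. Therefore $\|d\|_\infty\le C_4s$.

*Step 4.* Fix $\theta\le1/(2C_4)$. Then $\|d\|_\infty\lesssim t$, and $s$ is comparable to $t$. The decay of $p$ on the active set follows from Lemma A.1(iii). □

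Next we use admissibility. Choose $C_0$ with $y+C_0w^2\ge w^2$, and define the local length scale

$$\ell=(y+C_0w^2)^{1/2}.$$

Off the grid, $\ell$ is evaluated at a nearest node. By Lemma 3.1 we have $w\le\ell\lesssim\delta+t$, and $\ell$ is comparable to $\rho$ on $\{\rho\ge Kt\}$. Let $U=\{\rho>-\theta_0\}$.

**Lemma 3.2.** *Let $(\gamma,h)$ be admissible and let $(y,p)$ solve (2.2). There are smooth functions on $U$, again denoted by $y$ and $p$, whose nodal values differ from the given ones by $O(w^{10})$ and which satisfy*

$$|D^jy|\lesssim\ell^{2-j},\qquad |D^jp|\lesssim\omega\,\ell^{-j}\qquad(0\le j\le6).\tag{3.4}$$

*With $V=-\gamma\beta'(\gamma y)$, the equations*

$$-\Delta_hy=f+p/\nu+\beta(\gamma y)+\sigma_1,\qquad -\Delta_hp+Vp=y_d-y+\sigma_2\tag{3.5}$$

*hold at every point of $U$, and $\|\sigma_i\|_{C^1(U)}\lesssim w^{10}$. The bounds on $e$ and $d$ in Lemma 3.1 hold on $U$.*

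*Proof.* Fix a node $x_0$ near $U$, and write $\ell_0=\ell(x_0)$ and $\omega_0=\omega(x_0)$. Apply (B.2) and then (B.1) to $y+C_0w^2$. This shows that $\ell_0/2\le\ell\le2\ell_0$ on a ball $B_{c\ell_0}(x_0)$. For small $c$, the weight $\omega$ is comparable to $\omega_0$ on this ball.

In the variable $(x-x_0)/\ell_0$, the bounded functions $Y=y/\ell_0^2$ and $P=p/\omega_0$ satisfy

$$
\begin{aligned}
-\Delta_{h/\ell_0}Y&=f+\omega_0P/\nu+\beta(\gamma\ell_0^2Y),\\
-\Delta_{h/\ell_0}P&=\gamma\ell_0^2\,\beta'(\gamma\ell_0^2Y)P+\ell_0^2\omega_0^{-1}(y_d-\ell_0^2Y).
\end{aligned}
$$

Here $\ell_0^2\lesssim\omega_0$. Either $\gamma\ell_0^2$ is bounded, or the terms containing $\beta$ vanish on the ball. So the right sides are smooth functions of $(x,Y,P)$ with uniform bounds. Applying (B.1) to successive difference quotients on shrinking balls proves (3.4) for difference quotients of any fixed order.

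Now apply the interpolation operator of order $k$ from Appendix B to $y$, $p$ and the equations (2.2). It commutes with $\Delta_h$ and preserves (3.4). It changes nodal values of $y$ and $p$ by $O((h/w)^{k+1})$.

If $\tilde y$ is the interpolant, then the derivatives of order $k+1$ of $\beta(\gamma\tilde y)$ are $O(w^{-k-1})$. By (B.3), this function differs from the interpolant of $\beta(\gamma y)$ by $O(w^{-3}(h/w)^k)$ in $C^1$. The same reasoning applies to $Vp$, $f$ and $y_d$, with $w^{-5}$ in place of $w^{-3}$. Since $h/w\le w^\eta$, it suffices to take $\eta k\ge15$. Finally, interpolation changes $\bar y$ by $O(h^2)$ and $\bar p$ by $O(h)$. □

Unlike (2.2), the system (3.5) may be differentiated in $x$. This is the approximate translation invariance on which the next two sections rely.

## 4. Error estimates

**Theorem 4.1.** *Assume (H1) and (H2). There are $\varepsilon_0,w_0>0$ with the following property. Let $(\gamma,h)$ be admissible with $w=\gamma^{-1/2}\le w_0$. Then every stationary point of $(\mathcal P_{\gamma,h})$ with $\|u-\bar u\|\le\varepsilon_0$ satisfies*

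$$\|y-\bar y\|\lesssim w^2|\log w|,\qquad \|u-\bar u\|\le C_\varepsilon w^{3/2-\varepsilon},\qquad \|u-\bar u\|_\infty\lesssim w\tag{4.1}$$

*for each $\varepsilon>0$. Moreover, $\|y-\bar y\|_\infty=o(w)$ as $w\to0$.*

*Remark 4.2.* For $\gamma=h^{-2/(1+\eta)}$ the state error is $O(h^{2/(1+\eta)}|\log h|)$. Here $\eta>0$ may be arbitrarily small, at the expense of the constants. Existence of such stationary points was shown in section 2.

Two auxiliary results are needed, in which $(y,p)$ is the pair from Lemma 3.2. For a vector field $X\in C_c^1(U)$, and with summation over repeated indices, we define

$$I(y,p)=\int_U\big[T_{ij}\,\partial_jX_i-X\cdot(y\nabla y_d+p\nabla f)\big],$$

$$T_{ij}=p\,\partial_{ij}y-\partial_jp\,\partial_iy+\delta_{ij}\Big(\frac{p^2}{2\nu}+\frac{y^2}2-y_dy\Big).$$

Here $\delta_{ij}$ is the Kronecker symbol. The penalty does not occur in $I$. For smooth functions, differentiation shows that the integrand equals

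$$\partial_j(T_{ij}X_i)+(\Delta p+y_d-y)\,X\cdot\nabla y-p\,X\cdot\nabla(\Delta y+f+p/\nu).\tag{4.2}$$

By (2.1), $T(\bar y,\bar p)$ vanishes on $\Gamma$. Hence $I(\bar y,\bar p)=0$.

**Lemma 4.3.** $|I(y,p)|\lesssim t^2\|X\|_{C^1}$.

*Proof.* The gradient of the first equation in (3.5) is

$$-\Delta_h\nabla y+V\nabla y=\nabla(f+p/\nu+\sigma_1).$$

Multiply it by $pX$, multiply the second equation by $X\cdot\nabla y$, and subtract. The terms with $V$ cancel, and

$$\int X_i\,(p\,\Delta_h\partial_iy-\partial_iy\,\Delta_hp)=\int\big[(y_d-y)X\cdot\nabla y-pX\cdot\nabla(f+p/\nu)\big]+O(w^{10})\|X\|_\infty .\tag{4.3}$$

Let $v=\partial_iy$, and let $x^\pm$ be the points obtained from $x$ by shifting $x_j$ by $\pm h/2$. Put

$$W_j(x)=h^{-1}\big[p(x^-)v(x^+)-p(x^+)v(x^-)\big].$$

Then $p\Delta_hv-v\Delta_hp=\partial_j\overline W_j$, where $\overline W_j(x)$ is the mean of $W_j$ over the segment $[x^-,x^+]$. This mean is even in $h$. Taylor's formula and (3.4) therefore give

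$$\overline W_j=p\,\partial_jv-v\,\partial_jp+O(h^2\omega\ell^{-2}).$$

Integrating by parts on both sides of (4.3), we find

$$|I(y,p)|\lesssim\Big(w^{10}+h^2\int_U\omega\ell^{-2}\Big)\|X\|_{C^1}.$$

By (3.1), the integral is $O(t^2w^{-2}+|\log t|)$. The assertion follows from $h\le w^{1+\eta}$. □

Let $G$ be the inverse of the Dirichlet Laplacian $-\Delta$ on $D$. We enlarge $K$ so that the penalty terms in (3.5) vanish on $\{\rho>Kt\}$. Choose a smooth cutoff $\chi_t$ which vanishes for $\rho\le3Kt/2$, equals one for $\rho\ge2Kt$, and has $|\nabla\chi_t|\lesssim1/t$. We set

$$q=\chi_td,\qquad z=Gq/\nu .$$

**Lemma 4.4.** *We have $|e-z|\lesssim t^2$ and $|\nabla z|\lesssim t$ in $D$. For every $\zeta\in C^\infty(\bar D)$ with $\zeta=0$ on $\Gamma$,*

$$|Q(z,\zeta)|\lesssim t^2|\log t|\,\|\zeta\|_{C^2(\bar D)} .\tag{4.4}$$

*Proof.* On $\{\rho>Kt\}$, (2.1), (3.4) and (3.5) give

$$-\Delta e=d/\nu+R_1,\qquad -\Delta d=-e+R_2,\qquad |R_1|+\rho|\nabla R_1|+\rho|R_2|\lesssim w^{2+2\eta}\rho^{-2}.\tag{4.5}$$

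We use interior gradient and Schauder estimates [6] on balls of radius comparable to $\rho$. From $|d|\lesssim t$ they yield $|\nabla q|\lesssim t/(\rho+t)$. Since $|q|\lesssim t$, we also have

$$|z|\lesssim t\rho,\qquad |\nabla z|\lesssim t,\qquad |D^2z|\lesssim t/\rho .$$

Put $g=e-z$. Then $|g|\lesssim t^2$ for $0<\rho\le2Kt$, and $|\Delta g|=|R_1|\lesssim w^2\rho^{\eta-2}$ for $\rho>2Kt$. By Hopf's lemma, $\tau=G1$ satisfies $-\Delta\tau^\eta\ge c\rho^{\eta-2}$. The maximum principle gives $|g|\lesssim t^2$ in $D$. Interior estimates then give

$$|\nabla g|\lesssim t^2/\rho,\qquad |D^2g|\lesssim t^2/\rho^2\qquad\text{on }\{\rho>3Kt\}.$$

Let $I'$ be the integral over $D$ of the linearization of the integrand of $I$ at $(\bar y,\bar p)$ in the direction $(z,q)$. We compare $I'$ with $I(y,p)-I(\bar y,\bar p)$, assuming $\|X\|_{C^1}\le1$.

On $U\cap\{\rho\le3Kt\}$ the integrand of $I(y,p)$ is $O(\omega)$ by (3.4). The other two integrands are $O(t)$ there and are supported in $D$. So this region contributes $O(t^2)$.

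On $\{\rho>3Kt\}$ we have $y=\bar y+z+g$ and $p=\bar p+q$. The difference of the integrands is bounded by a multiple of

$$|\bar p||D^2g|+|\nabla g|+|g|+|q||D^2e|+|\nabla q||\nabla e|+q^2+e^2\lesssim t^2/\rho .$$

Together with Lemma 4.3 this proves

$$|I'|\lesssim t^2|\log t|\,\|X\|_{C^1}.\tag{4.6}$$

To identify $I'$, put $\zeta=X\cdot\nabla\bar y$ and linearize (4.2). The last term drops out because $\Delta z+q/\nu=0$. As $q$ vanishes near $\Gamma$, the linearization of $T_{ij}$ on $\Gamma$ is $-\partial_j\bar p\,\partial_iz$. Also $\partial_\rho\zeta=|f|\,X\cdot\nabla\rho$ on $\Gamma$, and the outer normal is $-\nabla\rho$. Thus

$$I'=\int_D(\Delta q-z)\zeta+\int_\Gamma a\,\partial_\rho z\,\partial_\rho\zeta=-Q(z,\zeta).$$

If a given $\zeta$ is supported in $\{\rho<\theta_0\}$, take

$$X=\frac{\zeta}{\partial_\rho\bar y}\,\nabla\rho .\tag{4.7}$$

This field is smooth on $\bar D$, satisfies $X\cdot\nabla\bar y=\zeta$, and has $\|X\|_{C^1}\lesssim\|\zeta\|_{C^2}$. Extending it to $U$, we obtain (4.4) from (4.6).

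If $\zeta$ is supported in $\{\rho\ge\theta_0/2\}$, then (4.5) gives

$$Q(z,\zeta)=\int_D(R_2-g)\zeta=O(t^2)\|\zeta\|_\infty .$$

A partition of unity completes the proof. □

*Proof of Theorem 4.1.* Let $H$ denote harmonic extension from $\Gamma$ to $D$, and put

$$\mathcal Hv=\nu v+G^2v-H(a\,\partial_\rho Gv).$$

By Green's formula, $Q(Gv',Gv)=\int_Dv'\,\mathcal Hv$. Fix $\alpha\in(0,\frac12]$. The operator $\mathcal H-\nu$ maps $C^\alpha(\bar D)$ boundedly into $C^{1,\alpha}(\bar D)$, and $\mathcal H$ is injective by (H2). By the Fredholm alternative, $\mathcal H$ is an isomorphism of $C^\alpha(\bar D)$. Its inverse preserves smoothness. Taking $\zeta=G\mathcal H^{-1}\psi$ in (4.4), we get

$$\Big|\int_Dq\,\psi\Big|\le C_\alpha t^2|\log t|\,\|\psi\|_{C^\alpha(\bar D)}\qquad\text{for all }\psi\in C^\infty(\bar D).\tag{4.8}$$

Choose $\psi=Gz$. Since $H^2(D)\subset C^{1/2}(\bar D)$, this gives $\|z\|_{L^2(D)}\lesssim t^2|\log t|$. Interpolation with $|\nabla z|\lesssim t$ yields

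$$\|z\|_\infty\lesssim(t^2|\log t|)^{2/(n+2)}\,t^{n/(n+2)}=o(t).$$

Extend $z$ by zero. Then $e=z+O(t^2)$ at all nodes, so $t=w+\|e\|_\infty\le w+o(t)$. For small $\varepsilon_0$ and $w_0$ we conclude that $t\le2w$ and $\|e\|_\infty=o(w)$. The third estimate in (4.1) now follows from Lemma 3.1. The first follows because the discrete norm of $z$ is at most $C(\|z\|_{L^2(D)}+h\|\nabla z\|_\infty)$.

Finally choose $\psi=q$. Since $\|q\|_{C^\alpha}\lesssim w^{1-\alpha}$, we obtain

$$\|q\|^2_{L^2(D)}\le C_\alpha w^{3-\alpha}|\log w|.$$

Passing to the discrete norm costs $O(hw^{1/2})$, because $|\nabla q|\lesssim w/(\delta+w)$. Up to $O(w^{10})$, the nodal difference $d-q$ is supported in $\{\rho\le2Kt\}$ and is $O(\omega)$ there, so its norm is $O(w^{3/2})$. As $\alpha$ is arbitrary, the second estimate follows. □

## 5. The Algorithm

### 5.1. Path-following

Write (2.2) as $F_\gamma(\mathbf x)=0$ with $\mathbf x=(y,p)$. We measure errors in the norm

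$$\|(z,q)\|_\gamma=\max\frac{|z|}{\delta+w}+\max|q| .$$

The algorithm itself uses neither this norm nor $\Gamma$.

**Algorithm 1.** *Data:* $h$, $\vartheta>0$, $\gamma_0\le\gamma_*:=h^{-2/(1+\eta)}$ and $\mathbf x^0$. Set $j:=0$.

1. Set $\gamma_{j+1}:=\min\{(1+\vartheta)\gamma_j,\gamma_*\}$.
2. Set $\mathbf x^{j+1}:=\mathbf x^j-F'_{\gamma_{j+1}}(\mathbf x^j)^{-1}F_{\gamma_{j+1}}(\mathbf x^j)$ and $j:=j+1$.
3. Stop once $1+\lceil\log_2\log_2\gamma_*\rceil$ steps have been made with the parameter $\gamma_*$. Otherwise go to 1.

**Theorem 5.1.** *Assume (H1) and (H2). There are $\varepsilon_0,w_0,\kappa,\vartheta>0$ such that the following holds for all admissible $(\gamma,h)$ with $w\le w_0$.*

(i) *Problem $(\mathcal P_{\gamma,h})$ has exactly one stationary point $\mathbf x_\gamma$ with $\|u-\bar u\|\le\varepsilon_0$. It is a local solution. It is the only global solution if $\bar u$ is the only global solution of $(\mathcal P)$.*

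(ii) *If $\|\mathbf x-\mathbf x_\gamma\|_\gamma\le3\kappa w$, then the Newton iterate $\mathbf x^+$ is well defined, and*

$$\frac{\|\mathbf x^+-\mathbf x_\gamma\|_\gamma}{\kappa w}\le\frac19\left(\frac{\|\mathbf x-\mathbf x_\gamma\|_\gamma}{\kappa w}\right)^2 .$$

(iii) *Let $\gamma_0=w_0^{-2}\le\gamma_*$ and $\|\mathbf x^0-\mathbf x_{\gamma_0}\|_{\gamma_0}\le\kappa w_0$. Then Algorithm 1 is well defined and stops after $O(|\log h|)$ steps. Its output satisfies (4.1) with $w=h^{1/(1+\eta)}$.*

### 5.2. Uniform invertibility

Let $\mathbf x=(y,p)$ be a stationary point as in Theorem 4.1. Then $t\le2w$, the scale $\ell$ is comparable to $\delta+w$, and $\omega\lesssim\ell$.

By Lemma 3.1 there is a constant $K_1\ge2K$ such that every point within distance $w$ of $\mathbf x$ has its state larger than $w^2$ on $\{\rho>K_1w\}$. On the remaining nodes its state is $O(w^2)$ and its adjoint state is $O(w)$. Let $\chi=\mathbf 1_{\{\rho\le K_1w\}}$, and define

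$$\|(r_1,r_2)\|_*=\max\frac{|r_1|}{1+\chi w^{-1}}+\max\frac{|r_2|}{1+\chi w^{-2}} .$$

Lemma A.1 gives

$$L^{-1}1\lesssim\delta+w,\qquad L^{-1}\chi\lesssim w^2.\tag{5.1}$$

With $V'=-\gamma^2\beta''(\gamma y)$, the derivative of $F_\gamma$ is

$$F_\gamma'(\mathbf x)(z,q)=\big(Lz-q/\nu,\ Lq+z+V'pz\big).$$

**Proposition 5.2.** *For small $w_0$ we have $\|(z,q)\|_\gamma\lesssim\|F'_\gamma(\mathbf x)(z,q)\|_*$ for all grid functions $z,q$.*

*Proof.* Otherwise there is a sequence with $w\to0$, $\|(z,q)\|_\gamma=1$ and residuals $\|(r_1,r_2)\|_*\to0$. By (5.1), $L^{-1}r_2\to0$ uniformly. Subtracting this function from $q$, we may assume that $r_2=0$ and $\|(z,q)\|_\gamma\to1$.

Let $N=\max|z|/(\delta+w)$. Since

$$|V'pz|\lesssim N\chi\,\omega w^{-3}\lesssim N\chi w^{-2},\tag{5.2}$$

(5.1) gives $\|q\|_\infty\lesssim N$. Also $L^{-1}r_1=o(1)(\delta+w)$. Lemma A.1(i), applied to $z-L^{-1}r_1$, shows for each fixed $\theta\le\theta_0$ that

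$$N\lesssim\theta\|q\|_\infty+\|z\|_\infty/\theta+o(1).$$

Taking $\theta$ small, we see that $\|z\|_\infty$ stays bounded away from zero.

On compact subsets of $D$ we eventually have $V=V'=0$. By (B.1), a subsequence of $(z,q)$ converges locally uniformly in $D$ to a bounded pair $(z_\infty,q_\infty)$ with

$$-\Delta z_\infty=q_\infty/\nu,\qquad -\Delta q_\infty=-z_\infty .$$

The bound $|z|\lesssim\delta+w$ implies that $z_\infty=Gq_\infty/\nu\in Z$ and $z_\infty\ne0$. On compact subsets of $\{\rho<0\}$, (5.2) gives $|Lq|\lesssim w^{-1}$. Hence $q\to0$ there by Lemma A.1(iii).

Fix $X\in C_c^\infty(U)$. Using the smooth functions of Lemma 3.2, put

$$\Phi=X\cdot\nabla y,\qquad \Psi=\operatorname{div}(Xp).$$

Differentiating (3.5) shows that, up to uniformly small terms,

$$L\partial_iy=\partial_i(f+p/\nu),\qquad L\partial_ip+V'p\,\partial_iy=\partial_i(y_d-y).$$

The commutator of $L$ with a fixed smooth function is a difference operator of first order. Hence (3.4) gives

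$$|\Psi|\lesssim\omega/\ell\lesssim1,\qquad |L\Phi|\lesssim1,\qquad |L\Psi+V'p\Phi|\lesssim1+\omega\ell^{-2}.$$

Test the two linearized equations with the grid restrictions of $\Psi$ and $\Phi$, respectively, and add:

$$(r_1,\Psi)=(q,\ L\Phi-\Psi/\nu)+(z,\ L\Psi+V'p\Phi+\Phi).$$

The left side tends to zero by (3.1). The summands on the right are uniformly bounded, and they tend to zero locally uniformly in $\{\rho<0\}$. By (3.4) and Theorem 4.1, $\Phi$ and $\Psi$ converge in $C^3_{\rm loc}(D)$ to $\zeta=X\cdot\nabla\bar y$ and $\varphi=\operatorname{div}(X\bar p)$. Consequently,

$$0=\int_D\big[q_\infty(-\Delta\zeta-\varphi/\nu)+z_\infty(\zeta-\Delta\varphi)\big].$$

On $\Gamma$ we have $\varphi=a\,\partial_\rho\zeta$. By Green's formula the last identity is $Q(z_\infty,\zeta)=0$.

In view of (4.7), this holds for all smooth $\zeta\in Z$ supported near $\Gamma$. For $\zeta\in C_c^\infty(D)$ it follows from the equation for $q_\infty$. Such functions span a dense subspace of $Z$, so (H2) gives $z_\infty=0$. This is a contradiction. □

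*Proof of Theorem 5.1.* Let $\mathbf x$ be as above and $\gamma\le\gamma'\le2\gamma$. In the ball of radius $w$ about $\mathbf x$, the nonlinear terms vanish where $\chi=0$. Where $\chi=1$, the quantities $\gamma'y$ and $p/w$ are bounded. For $\mathbf x_1,\mathbf x_2$ in this ball, differentiation of $\beta(\gamma y)$ and $\gamma\beta'(\gamma y)p$ therefore gives

$$
\begin{aligned}
\|F_{\gamma'}(\mathbf x)\|_*&\lesssim(\gamma'/\gamma-1)\,w,\\
\|F'_{\gamma'}(\mathbf x_1)-F'_\gamma(\mathbf x_2)\|&\lesssim\gamma'/\gamma-1+w^{-1}\|\mathbf x_1-\mathbf x_2\|_\gamma .
\end{aligned}\tag{5.3}
$$

The operator norm is taken from $\|\cdot\|_\gamma$ to $\|\cdot\|_*$. By Proposition 5.2 and a Neumann series, $F'_\gamma$ has a uniformly bounded inverse in a ball of radius $cw$. In that ball a Newton step turns an error $m$ into an error of at most $Cm^2/w$. For small $\kappa$ this is the estimate in (ii), with $\mathbf x$ as the center.

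For (i), existence and optimality were shown in section 2. Let $(\hat y,\hat p)$ be a second stationary point in the $\varepsilon_0$-neighborhood. Then

$$(-\Delta_h+\hat V)(y-\hat y)=(p-\hat p)/\nu,$$

where $\hat V\ge0$ is a mean value of $-\gamma\beta'$. By Lemma 3.1, $\hat V\ge c\gamma$ on $\{\rho\le-K_1w\}$. Lemma A.1(i) and Theorem 4.1 give

$$|y-\hat y|\lesssim\big(\theta w+o(w)/\theta\big)(\delta+w)$$

for every fixed $\theta$. Hence $|y-\hat y|=o(w)(\delta+w)$. The adjoint equations then give $|L(p-\hat p)|=o(w)(1+\chi w^{-2})$, so $|p-\hat p|=o(w)$ by (5.1). Thus the second point lies within $\kappa w$ of $\mathbf x$. Being a fixed point of the Newton map, it equals $\mathbf x$. This proves (i) and (ii).

For (iii), let $\gamma'\le(1+\vartheta)\gamma$ with $(\gamma',h)$ admissible. By (5.3), for small $\vartheta$ the map

$$\mathbf x\mapsto\mathbf x-F'_\gamma(\mathbf x_\gamma)^{-1}F_{\gamma'}(\mathbf x)$$

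is a contraction of a ball of radius $C\vartheta w$ about $\mathbf x_\gamma$. Its fixed point is $\mathbf x_{\gamma'}$ by (i). Choose $\vartheta\le1$ with $C\vartheta\le\kappa/2$, and let $w'=\gamma'^{-1/2}$. If $\|\mathbf x-\mathbf x_\gamma\|_\gamma\le\kappa w$, then

$$\|\mathbf x-\mathbf x_{\gamma'}\|_{\gamma'}\le\sqrt2\,(\kappa+C\vartheta)w\le3\kappa w'.$$

One Newton step reduces this error to $\kappa w'$. By induction the algorithm follows the path and reaches $\gamma_*$ in $O(|\log h|)$ steps. By (ii), the remaining steps reduce the error to $\kappa\gamma_*^{-3/2}$, and Theorem 4.1 applies. □

## 6. The unregularized problem

We now show that the preceding rates are lost without the penalty layer.

**Theorem 6.1.** *Assume (H1). Suppose that $\Gamma$ contains a nonempty relatively open part $\Sigma$ of a hyperplane $\{x_1=x_*\}$, and that $\partial_\rho\bar p\ne0$ on $\Sigma$. Let $h\to0$ along a sequence for which $\operatorname{dist}(x_*/h,\mathbb Z)$ stays in a compact subset of $(0,\frac12)$. Then all C-stationary points of $(\mathcal P_h)$ with $\|u_h-\bar u\|\to0$ satisfy*

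$$\liminf_{h\to0}\ h^{-1}\|y_h-\bar y\|>0 .$$

*Proof.* Suppose that $\|e\|=o(h)$ along a subsequence. We may assume that $D$ lies on the side $x_1>x_*$ of $\Sigma$. Let $\{x_1=x_*+\sigma_hh\}$ be the nearest grid row. We may also assume that $\sigma_h\to\sigma$, where $0<|\sigma|<\frac12$.

*Step 1: pointwise bounds.* We use Lemma 3.1 with $w=h$. For fixed $\theta$ it gives $|e|\lesssim t(\theta+t)$ on $\{\rho\le2\theta\}$. On $\{\rho\ge\theta\}$, (B.1) bounds the difference quotients of $e$ by $C_\theta t$. Averaging over small balls yields

$$\|e\|_\infty\lesssim t(\theta+t)+C_\theta\|e\| .$$

Hence $t\lesssim h$ and $\|e\|_\infty=o(h)$.

For large $C$, the function $v=(|e|-Ch^2)^+$ vanishes on $\{\rho\le Kt\}$ and satisfies $-\Delta_hv\lesssim h$ at the other nodes. Lemma A.1(i), with arbitrarily small $\theta$, gives

$$|e|\le Ch^2+o(h)\,\delta .\tag{6.1}$$

*Step 2: the discrete free boundary.* Let $x_h$ be nodes of the nearest row which converge to a point $x_0\in\Sigma$, and put $g=|f(x_0)|$. By (6.1), a subsequence of $h^{-2}y(x_h+hi)$ converges for every $i\in\mathbb Z^n$. The limit $Y$ satisfies

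$$Y\ge0,\qquad \Xi:=g-\Delta_1Y\ge0,\qquad Y\Xi=0,$$

and $Y-\frac g2(i_1+\sigma)_+^2$ is bounded. One function with these properties is

$$Y^*(i)=\tfrac g2\big((i_1+\sigma)^2-\sigma^2\big)\ \text{ for }i_1\ge0,\qquad Y^*(i)=0\ \text{ for }i_1<0 .$$

It is positive for $i_1\ge1$. Its multiplier satisfies $\Xi^*\ge g(\frac12-\sigma)>0$ for $i_1\le0$.

We claim that $Y=Y^*$. Recall that a bounded subharmonic function on a lattice half-space is bounded by the supremum of its boundary values. Where $Y>Y^*$ we have $\Delta_1(Y-Y^*)=\Xi^*\ge0$, so $(Y-Y^*)^+$ is subharmonic. A positive supremum would therefore be approached in $\{i_1\le0\}$. This is impossible, because at such points the Laplacian is at least $g(\frac12-\sigma)$. Hence $Y\le Y^*$. Now $Y^*-Y$ is bounded, vanishes for $i_1\le0$, and has Laplacian $\Xi\ge0$ for $i_1\ge1$. Thus it vanishes.

The sequence $x_h$ was arbitrary. In view of Lemma 3.1(ii), the following therefore holds near any compact part of $\Sigma$ once $h$ is small: $\xi>0$ on the nearest row, and $y>0$ on the rows beyond it.

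*Step 3: the adjoint state.* By Step 2, $p=0$ on the nearest row and $-\Delta_hp=y_d-y$ beyond it. Extend $\bar p|_D$ smoothly across $\Sigma$, and put $v=(p-\bar p)/h$. On these rows $v$ is bounded. Moreover,

$$\Delta_hv=o(1)\ \text{ beyond the nearest row},\qquad v=-\sigma_h\partial_1\bar p+O(h)\ \text{ on it}.$$

Write $s=x_1-x_*-\sigma_hh$ and $x=(x_1,x')$. In a small box, compare $\pm(v+\sigma\partial_1\bar p(x_0))$ with the superharmonic function

$$\varepsilon+A\big(|x'-x_0'|^2+s-ns^2\big),$$

where $\varepsilon$ is small and $A$ is large. It follows that, on a fixed ball in $D$ near $x_0$, the function $v$ has one sign and is bounded away from zero.

However, $v=-\nu\Delta_he/h+O(h)$ on that ball. This tends to zero in the sense of distributions, because $\|e\|=o(h)$. We have reached a contradiction. □

*Example 6.2.* Let $n=2$ and $h=2^{-j}$, as in the computations of [8]. Take a smooth domain $D$ with $\bar D\subset\Omega$ whose boundary contains a segment of $\{x_1=1/3\}$. Choose $\bar y\in C^\infty(\bar D)$ positive in $D$ and equal to $\rho^2/2$ near $\Gamma$. With $\tau=G1$, put

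$$\bar p=-\tau,\qquad f=-\Delta\bar y-\bar p/\nu,\qquad y_d=\bar y-1\qquad\text{on }\bar D .$$

Extend $\bar y$ and $\bar p$ by zero. Both $f$ and $y_d$ equal $-1$ on $\Gamma$, and we extend them smoothly with negative values.

The multiplier $\bar\lambda=-\Delta\bar p+\bar y-y_d$ is the sum of $-y_d\mathbf 1_{\Omega\setminus D}$ and the surface measure on $\Gamma$ with density $|\nabla\tau|$. Hence it is nonnegative. Every feasible point satisfies the familiar expansion (cf. [4, 14])

$$J(y,u)-J(\bar y,\bar u)=\tfrac12\|y-\bar y\|^2+\tfrac\nu2\|u-\bar u\|^2+\langle\bar\lambda,y\rangle-(\bar p,\xi),$$

in which all terms on the right are nonnegative. So $\bar u=\bar p/\nu$ is the only global solution. Condition (H1) holds by construction, and (H2) holds because $a<0$.

Global solutions of $(\mathcal P_h)$ converge to $\bar u$ by section 2. They are C-stationary, since the free control ensures the MPCC linear independence constraint qualification [19]. As $\operatorname{dist}(2^j/3,\mathbb Z)=1/3$, Theorem 6.1 gives

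$$\|y_h-\bar y\|\ge ch\qquad\text{for all large }j.$$

On the same grids, the global solutions of $(\mathcal P_{\gamma_*,h})$ have state error $O(h^{2/(1+\eta)}|\log h|)$.

Finally, fix $h$ and let $\gamma\to\infty$ in the discretized relaxed-regularized problems of [8]. By the finite dimensional version of [8, Theorem 3.2], their global solutions accumulate at global solutions of $(\mathcal P_h)$. Consequently (1.1) cannot hold with a constant independent of $\gamma$ and $h$.

## Appendix A

Expansion in discrete sine functions gives, for $n\le3$,

$$\|(-\Delta_h)^{-1}v\|_\infty\lesssim\|v\|.\tag{A.1}$$

We also use Kato's inequality $L|v|\le|Lv|$.

A second difference quotient is a weighted mean of the corresponding second derivative. Hence, for $B\in C^{1,1}$, at nodes near $\Gamma$,

$$\Delta_h[B(\rho)]\le m\sup B''+C\sup|B'|\qquad\text{for some }m\in[\tfrac12,2].\tag{A.2}$$

The suprema are taken over $[\rho-h,\rho+h]$.

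**Lemma A.1.** *Let $h\le s$, with $s$ small. Let $V$ take values in $[0,\infty]$, with $V\ge c_1s^{-2}$ on $\{\rho\le-s\}$, and put $L=-\Delta_h+V$. Let $v\ge0$ be a grid function which vanishes where $V=\infty$. The inequalities for $Lv$ below are required at the other nodes.*

(i) *If $Lv\le\mu$ and $6s\le\theta\le\theta_0$, then*

$$v\lesssim(\theta\mu+\|v\|_\infty/\theta)(\delta+s),$$

*with a constant independent of $\theta$. In particular, $v\lesssim\mu(\delta+s)$.*

(ii) *If $Lv\le\mathbf 1_{\{\rho\le s\}}$, then $v\lesssim s^2$.*

(iii) *If $Lv\le\mu$ in $B_R(x)\cap\Omega\subset\{\rho\le-s\}$, then*

$$v(x)\lesssim\exp(-cR/s)\max_{B_R(x)}v+\mu s^2.$$

*Proof.* (i) Let $B\in C^{1,1}$ equal $C_1s$ on $(-\infty,-4s]$. Let $B''=1/(2s)$ on $(-4s,-2s)$ and $B''=-1/(2\theta)$ on $(-2s,\theta+h)$. On the last interval $\frac14\le B'\le1$.

For large $C_1$ and small $\theta_0$, (A.2) gives $LB(\rho)\ge1/(8\theta)$ on $\{\rho\le\theta\}$. Here we use the potential for $\rho\le-s$ and the concavity of $B$ for $\rho>-s$. Since $B(\theta)\ge\theta/4$, comparison yields

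$$v\le(8\theta\mu+4\|v\|_\infty/\theta)B(\rho)\qquad\text{on }\{\rho\le\theta\}.$$

For $\rho>\theta$ the assertion is trivial. For the last claim, take $\theta=\theta_0$ and use $\|v\|_\infty\lesssim\mu$.

(ii) The function $v$ is subharmonic on $\{\rho>s\}$, so it attains its maximum on $\{\rho\le s\}$. Part (i) with $\theta=Rs$ gives $\|v\|_\infty\le C(Rs^2+\|v\|_\infty/R)$. Take $R=\max(6,2C)$.

(iii) For small $c$, the function $\sum_j\cosh(c(x_j'-x_j)/s)$ of $x'$ is a supersolution of $L$. Compare $v$ with a multiple of it plus $\mu s^2/c_1$ in a cube about $x$ contained in the ball. □

## Appendix B

Let $\partial_h$ denote any first order difference quotient, and let $R/h$ exceed a fixed constant. On grid balls we use the estimates

$$\max_{B_{R/2}}|\partial_hv|\lesssim R^{-1}\max_{B_R}|v|+R\max_{B_R}|\Delta_hv|,\tag{B.1}$$

$$\max_{B_{R/2}(x)}v\lesssim v(x)+R^2\max_{B_R(x)}|\Delta_hv|\qquad\text{if }v\ge0.\tag{B.2}$$

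For (B.1) see [2]. Estimate (B.2) is the discrete Harnack inequality [12, Section 1.7], applied after subtracting the function with the same discrete Laplacian and zero boundary values.

For each $k$ there is a function $\Lambda\in C_c^\infty(\mathbb R^n)$ such that

$$\tilde v(x)=\sum_{i\in\mathbb Z^n}v(hi)\,\Lambda(x/h-i)$$

reproduces polynomials of degree $k$. One may take the kernel of local Lagrange interpolation and convolve it with a smooth kernel of mass one whose moments of orders $1,\dots,k$ vanish. The map $v\mapsto\tilde v$ commutes with grid translations, and hence with $\Delta_h$.

Subtracting a local discrete Taylor polynomial gives two further properties. For $j\le k+1$, the derivative $|D^j\tilde v|$ is bounded by a constant times the nearby difference quotients of order $j$. At nodes, $|\tilde v-v|$ is bounded by $Ch^{k+1}$ times the nearby difference quotients of order $k+1$.

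If $v$ is the restriction of a smooth function, the ordinary Taylor formula gives

$$|\tilde v-v|+h|\nabla(\tilde v-v)|\lesssim h^{k+1}\sup|D^{k+1}v|,\tag{B.3}$$

where the supremum is taken over a ball of radius $Ch$.

## References

[1] V. Barbu, *Optimal Control of Variational Inequalities*, Pitman, London, 1984.

[2] A. Brandt, *Estimates for difference quotients of solutions of Poisson type difference equations*, Math. Comp., 20 (1966), pp. 473–499.

[3] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[4] C. Christof and G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem*, arXiv:1906.09065.

[5] M. Giles and S. Ulbrich, *Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws, Parts 1 and 2*, SIAM J. Numer. Anal., 48 (2010), pp. 882–921.

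[6] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[7] D. Hafemeyer, C. Kahle and J. Pfefferer, *Finite element error estimates in $L^2$ for regularized discrete approximations to the obstacle problem*, arXiv:1811.09260.

[8] M. Hintermüller and I. Kopacka, *Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm*, SIAM J. Optim., 20 (2009), pp. 868–902. Numbering refers to IFB-Report No. 11, University of Graz.

[9] M. Hintermüller and I. Kopacka, *A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs*, Comput. Optim. Appl., 50 (2011), pp. 111–145.

[10] K. Kunisch and D. Wachsmuth, *Path-following for optimal control of stationary variational inequalities*, Comput. Optim. Appl., 51 (2012), pp. 1345–1373.

[11] K. Kunisch and D. Wachsmuth, *Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities*, ESAIM Control Optim. Calc. Var., 18 (2012), pp. 520–547.

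[12] G. F. Lawler, *Intersections of Random Walks*, Birkhäuser, Boston, 1991.

[13] C. Meyer and O. Thoma, *A priori finite element error analysis for optimal control of the obstacle problem*, SIAM J. Numer. Anal., 51 (2013), pp. 605–628.

[14] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[15] F. Mignot and J.-P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22 (1984), pp. 466–476.

[16] R. H. Nochetto, *Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries*, Numer. Math., 54 (1988), pp. 243–255.

[17] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.

[18] A. Schiela and D. Wachsmuth, *Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints*, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 771–787.

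[19] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.
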